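# Counterfactual Identifiability from a Single Integral

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short proof of the main result of Chen and Du (2025). That result has two parts: exogenously isomorphic structural causal models agree on all counterfactuals, and Markovian triangular monotonic models are identifiable up to exogenous isomorphism. We obtain the first part from the uniqueness of a fixed point. For the second, we replace the theory of Knothe–Rosenblatt transport by the integral of one bounded function. This argument needs no quantiles, densities or induction on the dimension. Read literally, the second part fails on a null set of parent values. We determine the exceptional set exactly and show that it is empty when the mechanisms are continuous in their parents.

## 1. Introduction

A counterfactual question asks how the same unit would have behaved under different circumstances. Structural Causal Models (SCMs) that fit the same data can answer it differently, so a fitted model is trustworthy only under assumptions that exclude such disagreement.

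Counterfactuals form the third level $\mathcal L_3$ of the Pearl Causal Hierarchy (Bareinboim et al., 2022). For scalar variables, monotonicity in the noise identifies counterfactual outcomes (Lu et al., 2020; Nasr-Esfahany et al., 2023). Chen and Du (2025) extended this to vector variables and to the whole of $\mathcal L_3$ through two statements:

- **(I)** Exogenous isomorphism implies $\mathcal L_3$-consistency (their Theorem 3.2).
- **(II)** Markovian triangular monotonic SCMs with the same causal order and the same positive observational density are exogenously isomorphic (their Corollary 5.4).

Their proof of (I) uses five auxiliary kinds of mechanism and six lemmas. Their proof of (II) passes through three intermediate theorems and a calculus of triangular maps, and it imports the existence and uniqueness of Knothe–Rosenblatt (KR) transport.

This work proves both directly. In Section 3, (I) reduces to the fact that equal maps have equal fixed points. In Section 4, we record the position and sign $\delta(y,z)$ of the first difference between two vectors. If a map $T$ preserves $\delta$, then the bounded function

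$$\Phi(y)=\langle\delta(y,Ty),\arctan y\rangle$$

strictly increases under $T$ at every point that $T$ moves. If $T$ also preserves a probability measure, it therefore moves almost no point. This replaces all the transport theory in (II), which we deduce in Section 5.

Statement (II) needs one correction. It asserts an identity between mechanisms at *every* parent value, and for merely measurable mechanisms this is false (Proposition 5.3). Under the original assumptions, we find exactly the parent values at which the identity can hold, and we show that they have probability one. No value is exceptional if the conditional distributions are taken as given at every parent value, which is how the original proof uses them. If the mechanisms are continuous in their parents, (II) holds word for word.

## 2. Preliminaries

This section fixes the setting, which is that of Chen and Du (2025). Section 2.1 describes the models and Section 2.2 the notions of agreement between them.

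**Notation.** All spaces are standard Borel and all maps are Borel. We write $T_\sharp\nu$ for a pushforward and $\odot$ for the coordinate-wise product. The function $\arctan$ acts coordinate-wise. Inverses are measurable because an injective Borel map has a Borel image and a Borel inverse on that image (Kechris, 1995, Corollary 15.2).

### 2.1 Structural Causal Model

**Definition 2.1 (Recursive SCM).** An SCM $\mathcal M$ consists of spaces $\Omega_{\mathbf V}=\prod_{i=1}^n\Omega_{V_i}$ and $\Omega_{\mathbf U}=\prod_{i=1}^n\Omega_{U_i}$, mechanisms $f_i:\Omega_{\mathbf V}\times\Omega_{U_i}\to\Omega_{V_i}$, and an exogenous distribution $P_{\mathbf U}$ with marginals $\mu_i$. It is *recursive* if, for some ordering of the indices, each $f_i(\mathbf v,\cdot)$ depends on $\mathbf v$ only through $\mathbf v_{<i}$. Such an ordering is a *causal order*. The model is *Markovian* if $P_{\mathbf U}=\prod_i\mu_i$.

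An intervention $\mathbf x=(x_i)_{i\in I}$ replaces $f_i$ by the constant $x_i$ for each $i\in I$. Call the resulting tuple of mechanisms $\mathbf f_{[\mathbf x]}$. The equations $\mathbf v=\mathbf f_{[\mathbf x]}(\mathbf v,\mathbf u)$ determine $v_1,v_2,\dots$ in turn. Hence $\mathbf f_{[\mathbf x]}(\cdot,\mathbf u)$ has exactly one fixed point $\Gamma_{[\mathbf x]}(\mathbf u)$, and its components before $i$ depend on $\mathbf u$ only through $\mathbf u_{<i}$. The empty intervention gives the *solution mapping* $\Gamma$ and the *observational distribution* $P_{\mathbf V}=\Gamma_\sharp P_{\mathbf U}$.

We always compare two models $\mathcal M,\mathcal M'$ on the same $\Omega_{\mathbf V}$, numbered in a shared causal order. Primes mark the objects of $\mathcal M'$. Put

$$f_{i,\mathbf v}=f_i(\mathbf v,\cdot),\qquad \kappa_i(\mathbf v)=(f_{i,\mathbf v})_\sharp\mu_i,\qquad G_i=\{\mathbf v:\kappa_i(\mathbf v)=\kappa_i'(\mathbf v)\}.$$

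Thus $\kappa_i(\mathbf v)$ is the law of $V_i$ when its predecessors are set to $\mathbf v_{<i}$. Membership in $G_i$ depends only on $\mathbf v_{<i}$.

### 2.2 Pearl Causal Hierarchy

**Definition 2.2 (Consistency).** We write $\mathcal M\sim_{\mathcal L_3}\mathcal M'$ if, for every finite list of interventions, $(\Gamma_{[\mathbf x_1]}(\mathbf U),\dots,\Gamma_{[\mathbf x_m]}(\mathbf U))$ has the same law in both models. We write $\mathcal M\sim_{\mathcal L_2}\mathcal M'$ if this holds for $m=1$.

Statements of the hierarchy are Boolean combinations of polynomial inequalities in the probabilities given by these laws. The definition therefore says that the models agree on every statement of the level concerned.

## 3. Exogenous Isomorphism

Two models should answer causal questions alike if they differ only in how they label their noise.

**Definition 3.1 (Exogenous Isomorphism; Chen and Du, 2025).** We write $\mathcal M\sim_{\rm EI}\mathcal M'$ if there are bijections $h_i:\Omega_{U_i}\to\Omega'_{U_i}$ such that $\mathbf h=(h_i)_i$ satisfies $\mathbf h_\sharp P_{\mathbf U}=P'_{\mathbf U}$ and, for each $i$ and $\mu_i$-almost every $u$,

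$$f_i'(\mathbf v,h_i(u))=f_i(\mathbf v,u)\quad\text{for all }\mathbf v.$$

**Theorem 3.2 ($\sim_{\rm EI}$ Implies $\sim_{\mathcal L_3}$).** *Exogenously isomorphic recursive SCMs are $\mathcal L_3$-consistent.*

**Sketch of proof.** For almost every $\mathbf u$, the points $\Gamma_{[\mathbf x]}(\mathbf u)$ and $\Gamma'_{[\mathbf x]}(\mathbf h(\mathbf u))$ are the unique fixed point of the same map. See Appendix A.1.

## 4. Rank-Preserving SCM

From now on, $\Omega_{U_i}=\Omega'_{U_i}=\Omega_{V_i}=\mathbb R^{d_i}$. A *bijective SCM* (BSCM) is a recursive SCM whose solution mapping is a bijection. In a BSCM every $f_{i,\mathbf v}$ is a bijection. Indeed,

$$\Gamma^{-1}(\{\mathbf v\})=\prod_i f_{i,\mathbf v}^{-1}(\{v_i\})$$

is a singleton, so each factor is a singleton, and $v_i$ can be varied without changing $f_{i,\mathbf v}$.

**Definition 4.1 (First Difference).** For distinct $y,z\in\mathbb R^d$, let $j$ be the first index with $y_j\ne z_j$. Set $\delta(y,z)=\operatorname{sign}(z_j-y_j)\,e_j$, where $e_j$ is the $j$th basis vector, and set $\delta(y,y)=0$. A map $T$ *preserves $\delta$ on $D$* if $\delta(Ty,Tz)=\delta(y,z)$ for all $y,z\in D$.

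**Definition 4.2 (Rank Preservation).** A BSCM is *rank-preserving* if $\delta(f_{i,\mathbf v}(a),f_{i,\mathbf v}(b))$ does not depend on $\mathbf v$, for all $i,a,b$.

Equivalently, every *counterfactual transport* $f_{i,\mathbf v}\circ f_{i,\mathbf w}^{-1}$ preserves $\delta$. The following lemma is the core of the paper.

**Lemma 4.3 (Rigidity).** *Let $\nu$ be a probability measure on $\mathbb R^d$, and let $T:\mathbb R^d\to\mathbb R^d$ satisfy $T_\sharp\nu=\nu$. If $T$ preserves $\delta$ on a set of full measure, then $Ty=y$ for $\nu$-almost every $y$.*

**Sketch of proof.** The vector $\delta(y,Ty)$ is unchanged when $y$ is replaced by $Ty$. Hence $\Phi\circ T-\Phi$ is positive where $Ty\ne y$ and zero elsewhere. Its integral is zero. See Appendix A.2.

### 4.1 $\sim_{\rm EI}$-Identification for Rank-Preserving SCM

**Theorem 4.4 (EI-ID from Rank Preservation).** *Let $\mathcal M,\mathcal M'$ be rank-preserving Markovian BSCMs with a shared causal order and the same $P_{\mathbf V}$. There is a component-wise bijection $\mathbf h$ with $\mathbf h_\sharp P_{\mathbf U}=P'_{\mathbf U}$ and the following properties.*

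*(a) For each $i$ we have $P_{\mathbf V}(G_i)=1$, and the identity*

$$f_i'(\mathbf v,h_i(u))=f_i(\mathbf v,u)\quad\text{for $\mu_i$-almost every }u\tag{1}$$

*holds if and only if $\mathbf v\in G_i$.*

*(b) If $P_{\mathbf V}$ has full support and all the maps $f_i(\cdot,u)$ and $f'_i(\cdot,u)$ are continuous, then $\mathbf h$ is an exogenous isomorphism.*

**Sketch of proof.** Fix $\mathbf w\in G_i$ and put $h_i=(f'_{i,\mathbf w})^{-1}\circ f_{i,\mathbf w}$. For $\mathbf v\in G_i$, transport from $\mathbf w$ to $\mathbf v$ in $\mathcal M$ and back in $\mathcal M'$. This round trip preserves $\delta$ and $\kappa_i(\mathbf w)$, so it is the identity almost everywhere. That is (1). See Appendix A.2.

## 5. Triangular Monotonic SCM

A map $T:\mathbb R^d\to\mathbb R^d$ is *triangular monotonic* (TM) with signature $\xi\in\{\pm1\}^d$ if each $T_j(y)$ depends only on $y_1,\dots,y_j$ and $\xi_jT_j(y)$ is strictly increasing in $y_j$.

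**Definition 5.1 (TM-SCM).** A BSCM is a *TM-SCM* if $\Gamma$ is TM when the scalar coordinates $(i,j)$ are listed first by $i$, in some causal order, and then by $j$.

Chen and Du treat TM mappings as bijections and TM-SCMs as a subclass of BSCMs, and we follow them. Appendix B covers solution mappings that are not surjective.

**Proposition 5.2.** *Every TM-SCM is rank-preserving. More precisely, if $\xi_i$ is the $i$th block of the signature of $\Gamma$, then*

$$\delta(f_{i,\mathbf v}(a),f_{i,\mathbf v}(b))=\xi_i\odot\delta(a,b).\tag{2}$$

### 5.1 $\sim_{\rm EI}$-Identification for TM-SCM

Let $\mathcal A$ denote the assumptions of (II): the model is a Markovian TM-SCM with a given causal order and a given $P_{\mathbf V}$ that has a strictly positive density. These assumptions do not constrain a mechanism at a single parent value enough to identify it there.

**Proposition 5.3 (Exceptional Values).** *There are two models satisfying $\mathcal A$ that are not $\mathcal L_2$-consistent, and hence not exogenously isomorphic.*

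The precise form of (II) is as follows.

**Corollary 5.4 (EI-ID from Triangular Monotonicity).** *Let $\mathcal M,\mathcal M'$ satisfy $\mathcal A$.*

*(a) There is a component-wise bijection $\mathbf h$ with $\mathbf h_\sharp P_{\mathbf U}=P'_{\mathbf U}$ such that (1) holds for every $i$ and every $\mathbf v\in G_i$, hence for almost every $\mathbf v$.*

*(b) If the mechanisms are continuous in $\mathbf v$, then $\mathcal M\sim_{\rm EI}\mathcal M'$ and $\mathcal M\sim_{\mathcal L_3}\mathcal M'$.*

*(c) Without continuity, the following are equivalent: $\kappa_i=\kappa'_i$ everywhere for all $i$; identity (1) holds for all $i$ and $\mathbf v$; $\mathcal M\sim_{\mathcal L_3}\mathcal M'$; $\mathcal M\sim_{\mathcal L_2}\mathcal M'$.*

*(d) In all cases, each set of intervened variables has a Lebesgue-null set of values such that every finite list of interventions avoiding these sets has the same joint law in both models.*

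**Sketch of proof.** Parts (a) and (b) combine Proposition 5.2 with Theorems 4.4 and 3.2. Parts (c) and (d) repeat the fixed-point argument, with Fubini's theorem handling the null sets. See Appendix A.3.

Part (a) cannot be improved, because at a point outside $G_i$ no $h_i$ carrying $\mu_i$ to $\mu'_i$ can satisfy (1). The original proof notes that $P_{\mathbf V}$ determines the conditional distributions almost surely, and then uses them at arbitrary parent values. Granting that step is the first condition in (c). The second condition is the form of exogenous isomorphism that this proof reaches (Chen and Du, 2025, Theorem 4.3).

## 6. Related Works

**Isomorphism and counterfactual identifiability.** Exogenous isomorphism, counterfactual transport in the form used here, and statements (I) and (II) are due to Chen and Du (2025). The principle that equivalent structural equations have the same solutions is standard (Peters et al., 2017, Proposition 6.49; Bongers et al., 2021), and our proof of (I) applies it after relabelling the noise. Tan et al. (2026) prove a version of (I) by triangular recursion. Their non-monotone model class assumes that $(f'_{i,\mathbf v})^{-1}\circ f_{i,\mathbf v}$ does not depend on $\mathbf v$, which is the property that (II) must establish.

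**Monotonicity and triangular transport.** In dimension one, Definition 4.2 is classical rank preservation (Heckman et al., 1997), and identification follows by comparing distribution functions (Matzkin, 2003; Lu et al., 2020; Nasr-Esfahany et al., 2023). The connection between KR transport and lexicographic order is also known (Santambrogio, 2015, Section 2.3). It does not by itself extend the scalar proof, since the lexicographic distribution function of a density depends only on the first coordinate.

Earlier multivariate arguments either cite uniqueness of triangular transport (Xi and Bloem-Reddy, 2023; Scetbon et al., 2024; Chen and Du, 2025) or prove it one coordinate at a time (Backhoff Veraguas et al., 2016; Wu et al., 2025, Theorem V.6). Lemma 4.3 is in substance this known uniqueness (Bogachev et al., 2005). Our contribution is its proof through $\Phi$, which we have not seen elsewhere. The last step of that proof is a familiar fact of ergodic theory: a bounded function that never decreases under a probability-preserving map is almost everywhere invariant.

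**Symmetries and null sets.** Xi and Bloem-Reddy (2023) and Braun et al. (2026) describe non-identifiability through measure-preserving self-maps, and our round trip is such a map. The gap between almost-sure and pointwise identification is known for interventional distributions. L. Chen (2026, Section 4) discusses an example of the same kind as Proposition 5.3, as well as continuity as a remedy.

## 7. Conclusion

Identification of TM-SCMs rests on one invariant, the first difference between two outcomes. Counterfactual transport preserves it, and a single integral shows that a probability-preserving map with this property is the identity almost everywhere. This identifies the mechanisms up to a relabelling of the noise. Uniqueness of fixed points then identifies the counterfactuals.

## References

Backhoff Veraguas, J., Beiglböck, M., Lin, Y., and Zalashko, A. Causal transport in discrete time and applications. arXiv:1606.04062, 2016.

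Bareinboim, E., Correa, J. D., Ibeling, D., and Icard, T. On Pearl's hierarchy and the foundations of causal inference. In *Probabilistic and Causal Inference*, pp. 507–556. ACM, 2022.

Bogachev, V. I., Kolesnikov, A. V., and Medvedev, K. V. Triangular transformations of measures. *Mat. Sb.*, 196(3):3–30, 2005.

Bongers, S., Forré, P., Peters, J., and Mooij, J. M. Foundations of structural causal models with cycles and latent variables. *Annals of Statistics*, 49(5), 2021.

Braun, M., Daoud, A., and Peña, J. M. Symmetries of counterfactuals: Identification and testability of counterfactual maps from covariate heterogeneity. arXiv:2611.22948, 2026.

Chen, L. Notes on Forré's notion of conditional independence and causal calculus for continuous variables. arXiv:2603.24333, 2026.

Chen, Y. and Du, D. Exogenous isomorphism for counterfactual identifiability. In *ICML*, 2025. arXiv:2505.02212.

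Heckman, J. J., Smith, J., and Clements, N. Making the most out of programme evaluations and social experiments. *Review of Economic Studies*, 64(4), 1997.

Kechris, A. S. *Classical Descriptive Set Theory*. Springer, 1995.

Lu, C., Huang, B., Wang, K., Hernández-Lobato, J. M., Zhang, K., and Schölkopf, B. Sample-efficient reinforcement learning via counterfactual-based data augmentation. arXiv:2012.09092, 2020.

Matzkin, R. L. Nonparametric estimation of nonadditive random functions. *Econometrica*, 71(5), 2003.

Nasr-Esfahany, A., Alizadeh, M., and Shah, D. Counterfactual identifiability of bijective causal models. In *ICML*, 2023.

Peters, J., Janzing, D., and Schölkopf, B. *Elements of Causal Inference*. MIT Press, 2017.

Santambrogio, F. *Optimal Transport for Applied Mathematicians*. Birkhäuser, 2015.

Scetbon, M., Jennings, J., Hilmkil, A., Zhang, C., and Ma, C. A fixed-point approach for causal generative modeling. In *ICML*, 2024.

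Tan, P., Chen, J., and Du, D. Counterfactual identifiability beyond global monotonicity: Non-monotone triangular structural causal models. arXiv:2605.04413, 2026.

Wu, D., Inouye, D. I., and Xie, Y. Generative flows for potential outcomes and counterfactuals. arXiv:2505.16051, 2025 (revised journal version).

Xi, Q. and Bloem-Reddy, B. Indeterminacy in generative models: Characterization and strong identifiability. In *AISTATS*, 2023.

## A. Proofs

Statement (I) is proved in A.1. Statement (II) follows from Lemma 4.3 through Theorem 4.4, with Proposition 5.2 checking the hypothesis. No result of Chen and Du and no result on transport is used.

### A.1 Exogenous Isomorphism

**Proof of Theorem 3.2.** There are finitely many indices, so for $\mathbf u$ outside a single $P_{\mathbf U}$-null set we have $f'_i(\cdot,h_i(u_i))=f_i(\cdot,u_i)$ for all $i$. An intervention $\mathbf x$ replaces the same mechanisms by the same constants in both models. Hence $\mathbf f'_{[\mathbf x]}(\cdot,\mathbf h(\mathbf u))$ and $\mathbf f_{[\mathbf x]}(\cdot,\mathbf u)$ are the same map, and their unique fixed points coincide:

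$$\Gamma'_{[\mathbf x]}(\mathbf h(\mathbf u))=\Gamma_{[\mathbf x]}(\mathbf u)\quad\text{for all }\mathbf x.$$

Since $\mathbf h(\mathbf U)$ has law $P'_{\mathbf U}$, all the joint laws in Definition 2.2 agree. ∎

### A.2 Rank-Preserving SCM

**Proof of Lemma 4.3.** Put $g(y)=\delta(y,Ty)$ and $\Phi(y)=\langle g(y),\arctan y\rangle$. The function $\Phi$ is bounded and Borel. For almost every $y$, both $y$ and $Ty$ lie in the set on which $T$ preserves $\delta$. For such $y$ we have $g(Ty)=\delta(Ty,T(Ty))=g(y)$, and so

$$\Phi(Ty)-\Phi(y)=\langle\delta(y,Ty),\ \arctan Ty-\arctan y\rangle.$$

The right side is zero if $Ty=y$. Otherwise it equals $|\arctan (Ty)_j-\arctan y_j|>0$, where $j$ is the first coordinate at which $y$ and $Ty$ differ. The left side has integral zero because $T_\sharp\nu=\nu$. Therefore $Ty=y$ almost everywhere. ∎

**Proof of Theorem 4.4.**

*Step 1: $G_i$ has probability one.* The vector $\mathbf V_{<i}$ is a function of $\mathbf U_{<i}$, so it is independent of $U_i$. For Borel sets $A$ and $B$, it follows that

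$$\mathbb P(\mathbf V_{<i}\in A,\ V_i\in B)=\int \mathbf 1_A(\mathbf v_{<i})\,\kappa_i(\mathbf v)(B)\,P_{\mathbf V}(d\mathbf v).$$

The same formula holds with $\kappa_i'$, and both kernels depend only on $\mathbf v_{<i}$. As $A$ is arbitrary, $\kappa_i(\mathbf v)(B)=\kappa'_i(\mathbf v)(B)$ for almost every $\mathbf v$. The countably many rational boxes $B$ determine a probability measure, so $G_i$ is Borel and $P_{\mathbf V}(G_i)=1$.

*Step 2: the round trip.* Fix $i$ and omit it from the notation. Choose $\mathbf w\in G$ and set $h=(f'_{\mathbf w})^{-1}\circ f_{\mathbf w}$. This bijection carries $\mu$ to $\mu'$ because $\kappa(\mathbf w)=\kappa'(\mathbf w)$. Both exogenous distributions are products, so these maps together satisfy $\mathbf h_\sharp P_{\mathbf U}=P'_{\mathbf U}$.

For $\mathbf v\in G$, let

$$T=\big(f'_{\mathbf w}\circ(f'_{\mathbf v})^{-1}\big)\circ\big(f_{\mathbf v}\circ f_{\mathbf w}^{-1}\big).$$

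Both factors preserve $\delta$. The right factor carries $\kappa(\mathbf w)$ to $\kappa(\mathbf v)=\kappa'(\mathbf v)$, and the left factor carries this to $\kappa'(\mathbf w)=\kappa(\mathbf w)$. By Lemma 4.3, $T(f_{\mathbf w}(u))=f_{\mathbf w}(u)$ for $\mu$-almost every $u$. Applying $f'_{\mathbf v}\circ(f'_{\mathbf w})^{-1}$ to both sides gives $f_{\mathbf v}(u)=f'_{\mathbf v}(h(u))$, which is (1).

Conversely, if (1) holds at $\mathbf v$, taking the law of each side gives $\kappa'(\mathbf v)=\kappa(\mathbf v)$. This proves (a).

*Step 3: continuity.* If $P_{\mathbf V}$ has full support, then $G$ is dense, so it contains a countable dense set $Q$. For $u$ outside one null set, $f'(\mathbf v,h(u))=f(\mathbf v,u)$ for all $\mathbf v\in Q$. Both sides are continuous in $\mathbf v$, so they agree for all $\mathbf v$. This proves (b). ∎

### A.3 Triangular Monotonic SCM

**Proof of Proposition 5.2.** Write $\mathbf v=\Gamma(\mathbf u)$, and let $\mathbf u^a$ be $\mathbf u$ with its $i$th block replaced by $a$. This replacement leaves the predecessors of $V_i$ unchanged, so $f_{i,\mathbf v}(a)=\Gamma_i(\mathbf u^a)$.

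Suppose $a$ and $b$ first differ at $j$. Then $\mathbf u^a$ and $\mathbf u^b$ first differ at $(i,j)$. By triangularity, their images agree before $(i,j)$. By strict monotonicity, the images differ at $(i,j)$ with sign $\xi_{i,j}\operatorname{sign}(b_j-a_j)$. This is (2), and the case $a=b$ is trivial. ∎

**Proof of Proposition 5.3.** Let $U_1,U_2$ be independent standard normal variables, and let $V_1=U_1$ in both models. Take

$$V_2=U_2\ \text{ in }\mathcal M,\qquad V_2=U_2+\mathbf 1\{V_1=0\}\ \text{ in }\mathcal M'.$$

Both solution mappings are TM bijections, and both observational distributions are standard normal on $\mathbb R^2$. Under the intervention $V_1=0$, the variable $V_2$ has mean $0$ in $\mathcal M$ and mean $1$ in $\mathcal M'$. By Theorem 3.2, the models are not exogenously isomorphic. ∎

**Proof of Corollary 5.4.** Proposition 5.2 and Theorem 4.4 give (a) and the isomorphism in (b). Theorem 3.2 gives the rest of (b).

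Call an intervention $\mathbf x$ *regular* if $\mathbf W=\Gamma_{[\mathbf x]}(\mathbf U)$ lies almost surely in every $G_i$. Since $\mathbf W_{<i}$ is independent of $U_i$, identity (1) and Fubini's theorem then give $f'_i(\mathbf W,h_i(U_i))=f_i(\mathbf W,U_i)$ almost surely. So $\mathbf W$ is almost surely the fixed point $\Gamma'_{[\mathbf x]}(\mathbf h(\mathbf U))$. Every finite list of regular interventions therefore has the same joint law in both models.

*(c)* The first two conditions are equivalent by Theorem 4.4(a). They make every intervention regular, which gives $\mathcal L_3$-consistency and hence $\mathcal L_2$-consistency. The latter implies the first condition, because $\kappa_i(\mathbf v)$ is an interventional distribution.

*(d)* Since $P_{\mathbf V}$ has a positive density, Step 1 shows that for Lebesgue-almost every $\mathbf v_{<i}$ we have $\mathbf v\in G_i$ and the conditional law $\kappa_i(\mathbf v)$ has a density. Fix the intervened variables, draw their values $\mathbf X$ from a standard normal distribution independently of $\mathbf U$, and put $\mathbf W=\Gamma_{[\mathbf X]}(\mathbf U)$. Given $\mathbf W_{<i}$, the law of $W_i$ is either normal or $\kappa_i(\mathbf W)$. By induction on $i$, each $\mathbf W_{\le i}$ has a density. Hence $\mathbf W\in\bigcap_iG_i$ almost surely, and by Fubini's theorem almost every $\mathbf x$ is regular. ∎

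## B. Variants of the Assumptions

Nothing above depends on this appendix. Both variants use the fact that Lemma 4.3 needs $\delta$ to be preserved only on a set of full measure.

**KR transport.** Suppose only that, in both models, each counterfactual transport preserves $\delta$ on a set of full measure for its source law. This holds if each transport agrees almost everywhere with a KR map between positive densities, which is the setting of Chen and Du (2025, Theorem 4.8).

In Step 2, let $K$ be the right factor of $T$, and let $D$ and $D'$ be the sets for the right and left factors. Then $T$ preserves $\delta$ on $D\cap K^{-1}(D')$, which has full $\kappa(\mathbf w)$-measure. The rest of the proof of Theorem 4.4 is unchanged.

**Non-surjective solution mappings.** Suppose $\Gamma$ and $\Gamma'$ are TM but not necessarily onto. We show that (1) still holds for almost every $\mathbf v$, with bijections $h_i$, so that Step 3 and Corollary 5.4(b) remain valid.

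TM mappings are injective, so the two images are Borel sets of probability one. Intersect each $G_i$ with both images. On the resulting set (2) holds in both models, so $f_{\mathbf v}$ and $f'_{\mathbf v}$ are injective. In Step 2, read all inverses as Borel left inverses. The pushforward identities remain valid, and $T$ preserves $\delta$ on the full-measure set

$$\{f_{\mathbf w}(u):f_{\mathbf v}(u)\in\operatorname{im}f'_{\mathbf v}\}.$$

Step 2 thus gives (1), with $h$ injective on the full-measure Borel set $A=\{u:f_{\mathbf w}(u)\in\operatorname{im}f'_{\mathbf w}\}$.

It remains to make $h$ a bijection by changing it on a null set. We use the fact that any two uncountable standard Borel spaces are Borel isomorphic (Kechris, 1995, Theorem 15.6). If $A$ is countable, put $N=\varnothing$. Otherwise $A$ is isomorphic to $\mathbb R^2$, so it contains uncountably many disjoint uncountable Borel sets. One of them is null; call it $N$. In both cases, the complements of $A\setminus N$ and of $h(A\setminus N)$ are uncountable Borel sets. Redefine $h$ on the first complement as a Borel isomorphism onto the second. ∎
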